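# A ONE-TANGENT PROOF OF DANIEL'S COMPLEMENTARY VARIATIONAL PRINCIPLE

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

This note gives a short proof of Daniel's complementary principle [5, Theorem 1]. The principle concerns a minimizer $\hat u$ of a smooth functional $f$ on a closed convex set $S$ in Hilbert space. Along the segments joining each point $w$ of a second set $S^*$ to $S$, the second derivative of $f$ is assumed to dominate a coercive quadratic form. A quadratic problem, with solution $v_w$, then gives a lower bound $f^*(w)$ for $f(\hat u)$. If $\hat u$ is in $S^*$, the bound is exact at $w=\hat u$, and the gap between $f$ and $f^*$ controls the error. Our proof subtracts from $f$ the quadratic centered at $v_w$ and takes one tangent. It yields all of Daniel's conclusions under his hypotheses.

Daniel's theorem extends work of Bellman [2] and Shampine [10], and we know of no later proof in its full generality. The shortest alternative known to us combines the quadratic lower models of convex optimization [6] with the three-point property [4, 11]. In particular, when $S=\mathbb R^n$ and the form is a multiple of the Euclidean one, inequality (5) below is inequality (2) of [6]. Subtracting a quadratic to leave a convex function is also a standard device [5], [8, Proposition 1.1]. Our contribution is the choice of center, which removes both Daniel's rearrangements and the three-point step. Remark ii) compares the three arguments.

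## 2. THE MAIN THEOREM

**Theorem 1** (Daniel). Let $H$ be a real Hilbert space, let $S\subset H$ be closed and convex, and let $\hat u$ minimize $f:H\to\mathbb R$ over $S$. To each $w$ in a set $S^*\subset H$ assign a self-adjoint linear operator $P_w$ on $H$ and a number $a_w>0$ such that

$$\|h\|_w^2\equiv\langle P_wh,h\rangle\ge a_w\|h\|^2\quad\text{for all } h \text{ in } H.$$

Assume that $f$ is twice continuously Fréchet differentiable on the union of the segments joining $S^*$ to $S$, and that

$$\langle [f''_{w+t(u-w)}-P_w](u-w),\,u-w\rangle\ge0\qquad(u\in S,\ w\in S^*,\ 0\le t\le1).\tag{1}$$

For $w$ in $S^*$, denote by $v_w$ the unique minimizer over $S$ of $g_w(x)=\frac12\langle P_wx,x\rangle+\langle\nabla f(w)-P_ww,x\rangle$, and put

$$f^*(w)=f(w)+\tfrac12\|v_w-w\|_w^2+\langle\nabla f(w),v_w-w\rangle.\tag{2}$$

Then

$$f(u)-f^*(w)\ge\tfrac12\|\hat u-v_w\|_w^2\qquad(u\in S,\ w\in S^*).\tag{3}$$

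If $\hat u$ belongs to $S^*$, so that $P_{\hat u}$ and $f^*(\hat u)$ are defined, then $\hat u$ maximizes $f^*$ over $S^*$, $f^*(\hat u)=f(\hat u)$, and

$$f(u)-f^*(w)\ge\tfrac12\|u-\hat u\|_{\hat u}^2\qquad(u\in S,\ w\in S^*).\tag{4}$$

**Proof:** We use the usual first-order condition. If $F$ is differentiable at a point $x$ that minimizes it over $S$, then $\langle\nabla F(x),u-x\rangle\ge0$ for $u$ in $S$, since this is the right derivative of $F(x+t(u-x))$ at $t=0$.

Fix $u$ in $S$ and $w$ in $S^*$, and set

$$\varphi(x)=f(x)-\tfrac12\|x-v_w\|_w^2,\qquad p=\nabla\varphi(w)=\nabla f(w)+P_w(v_w-w).$$

The left side of (1) is the second derivative of $\varphi(w+t(u-w))$. So $\varphi$ is convex on the segment from $w$ to $u$, and lies above its tangent at $w$. Moreover $p=\nabla g_w(v_w)$, so $\langle p,u-v_w\rangle\ge0$. Hence

$$\varphi(u)\ \ge\ \varphi(w)+\langle p,u-w\rangle\ \ge\ \varphi(w)+\langle p,v_w-w\rangle\ =\ f^*(w),$$

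where the equality is (2), the coefficient of $\|v_w-w\|_w^2$ being $-\frac12+1$. That is,

$$f(u)-f^*(w)\ge\tfrac12\|u-v_w\|_w^2\qquad(u\in S,\ w\in S^*).\tag{5}$$

Taking $u=\hat u$ gives $f^*(w)\le f(\hat u)$. It also gives (3), because $f\ge f(\hat u)$ on $S$.

Now let $\hat u$ be in $S^*$. For $w=\hat u$ the last term of (2) is nonnegative by the first-order condition, so $f^*(\hat u)\ge f(\hat u)$. Then (5) with $u=w=\hat u$ forces $f^*(\hat u)=f(\hat u)$ and $v_{\hat u}=\hat u$. Thus $\hat u$ maximizes $f^*$, and (5) gives $f(u)-f^*(w)\ge f(u)-f^*(\hat u)\ge\frac12\|u-\hat u\|_{\hat u}^2$.

Q.E.D.

**Remarks:**

i) As in [5], the statement presupposes that $v_w$ is well defined. This is the projection theorem in the following form [3, Theorem 5.6]: if $b$ is a bounded, symmetric, coercive bilinear form and $\ell$ is a bounded linear functional, then $\frac12b(x,x)-\ell(x)$ has exactly one minimizer on each nonempty closed convex set. Here $P_w$ is bounded because it is self-adjoint and everywhere defined. The proof above needs only that $v_w$ is a minimizer. It uses neither uniqueness nor the sufficiency of the first-order condition.

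ii) Hypothesis (1) makes $f(x)-\frac12\|x-z\|_w^2$ convex on the segments from $w$ to $S$ for every center $z$. The three arguments correspond to three choices of $z$.

Daniel takes $z=0$. He must then regroup $f^*(\hat u)-f^*(w)$ into five terms to bring out the error. He identifies $v_{\hat u}$ beforehand by a separate argument, and obtains (4) from a second Taylor expansion.

The lower-model argument takes $z=w$. The tangent inequality then says that $f\ge q$ on $S$, where

$$q(x)=f(w)+\langle\nabla f(w),x-w\rangle+\tfrac12\|x-w\|_w^2.$$

To reach (5), one notes that $v_w$ minimizes $q$ and proves the three-point property $q(u)\ge q(v_w)+\frac12\|u-v_w\|_w^2$. This takes the first-order condition together with the re-expansion

$$\|u-w\|_w^2=\|u-v_w\|_w^2+2\langle P_w(v_w-w),u-v_w\rangle+\|v_w-w\|_w^2.$$

With $z=v_w$, the subtracted term is already the error to be estimated, and the slope of the tangent is already the vector in the first-order condition. The model $q$, its growth estimate and the re-expansion all drop out. Two inequalities remain, one expressing hypothesis (1) and the other the minimality of $v_w$. The saving over the lower-model argument, which is itself short, is naturally smaller than the saving over [5].

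iii) If $\hat u$ is in $S^*$, adding (5) for the pairs $(u,\hat u)$ and $(\hat u,w)$ bounds both errors at once:

$$f(u)-f^*(w)\ge\tfrac12\|u-\hat u\|_{\hat u}^2+\tfrac12\|\hat u-v_w\|_w^2.\tag{6}$$

Splitting a duality gap into two errors in this way goes back to Prager and Synge [9]; see [1] for convex problems.

iv) The bounds are useful when the gap is small for $w$ near $\hat u$. Assuming in particular that $a_w\ge\varepsilon>0$ and $\|P_w-P_{\hat u}\|=O(\|w-\hat u\|)$ near $\hat u$, Daniel [5, Theorem 2] obtains the order $\frac12$ for $\hat u-v_w$ and the order $1$ for the gap. The same function $\varphi$, combined with the usual stability argument for variational inequalities [7], doubles both orders. This supplement plays no part in the proof of Theorem 1.

**Theorem 2.** In the setting of Theorem 1, let $\hat u$ be in $S^*$. Suppose that $a_w\ge\varepsilon>0$ and $\|P_w\|\le A$ for all $w$ in $S^*$ near $\hat u$. Then, as $w\to\hat u$ in $S^*$,

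$$\|\hat u-v_w\|=O(\|w-\hat u\|),\qquad 0\le f^*(\hat u)-f^*(w)=O(\|w-\hat u\|^2).$$

**Proof:** Keep $\varphi$ and $p$ as above, and put $e=\hat u-v_w$ and

$$r=p-\nabla\varphi(\hat u)=\nabla f(w)-\nabla f(\hat u)-P_w(w-\hat u).$$

Since $\nabla f$ is differentiable at $\hat u$ and $\|P_w\|\le A$, we have $\|r\|=O(\|w-\hat u\|)$. Also $p=r+\nabla f(\hat u)-P_we$, so the first-order conditions at $v_w$ and $\hat u$ give

$$0\le\langle p,e\rangle\le\langle r,e\rangle-\|e\|_w^2.\tag{7}$$

Hence $\|e\|\le\|r\|/\varepsilon$, which is the first claim.

The tangent inequality at the other end of the segment from $w$ to $\hat u$ reads $\varphi(w)\ge\varphi(\hat u)+\langle p-r,w-\hat u\rangle$. Inserting it in $f^*(w)=\varphi(w)+\langle p,v_w-w\rangle$ and using (7), we find

$$f(\hat u)-f^*(w)\le\tfrac12\|e\|_w^2+\langle p,e\rangle+\langle r,w-\hat u\rangle\le\|r\|\,(\|e\|+\|w-\hat u\|).$$

Since $f^*(w)\le f^*(\hat u)=f(\hat u)$, the second claim follows.

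Q.E.D.

## 3. EXAMPLES

Two special cases show what the function $\varphi$ looks like.

A) The first is the boundary value problem of [5, 10], here with an arbitrary closed convex constraint. Let $H=S^*=H_0^1(0,1)$. Let $c$ and $c_u$ be continuous on $[0,1]\times\mathbb R$, with $c_u\ge\gamma>-\pi^2$. Suppose that $\hat u$ minimizes

$$f(u)=\int_0^1\Big\{\tfrac12u'(t)^2+\int_0^{u(t)}c(t,s)\,ds\Big\}\,dt$$

over a closed convex set $S$. Since $H$ embeds in $C[0,1]$, $f$ is twice continuously differentiable. For every $w$ take $\|h\|_w^2=\int_0^1(h'^2+\gamma h^2)\,dt$. This form is coercive because $\int_0^1h'^2\ge\pi^2\int_0^1h^2$, and (1) holds because $c_u\ge\gamma$.

The terms quadratic in the derivative cancel in $\varphi$. Up to a continuous affine functional, $\varphi(x)$ is therefore

$$\int_0^1\int_0^{x(t)}[c(t,s)-\gamma s]\,ds\,dt.$$

The gap $f(v_w)-f^*(w)$ equals $\varphi(v_w)-\varphi(w)-\langle\nabla\varphi(w),v_w-w\rangle$, to which the affine part contributes nothing. So (6) with $u=v_w$ gives, for $e=\hat u-v_w$,

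$$\int_0^1(e'^2+\gamma e^2)\,dt\le\int_0^1\int_{w(t)}^{v_w(t)}\big[c(t,s)-c(t,w(t))-\gamma(s-w(t))\big]\,ds\,dt.$$

B) Let $S=H$ in Theorem 1. Then $p=0$, so $v_w=w-P_w^{-1}\nabla f(w)$. The proof of (5) reduces to the observation that $\varphi$ is stationary at $w$ and convex along the lines through $w$. Hence $w$ minimizes $\varphi$, and $f^*(w)$ is the minimum value.

For instance, take $H=S=S^*=\mathbb R$, $f(x)=x^2$ and $P_w=1$. Then $\hat u=0$, $v_w=-w$, $\varphi(x)=\frac12(x-w)^2-w^2$ and $f^*(w)=-w^2$. Thus neither order in Theorem 2 can be raised in general.
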